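# Revising Conservation Laws in Particle Physics: A Case Study in the Price of Parsimony

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorist who fits conservation laws to particle reactions can absorb each anomaly by positing one more hidden particle. This paper asks how much of her theory she must give up if she also wants to keep it small. I work in Schulte's model, with $n$ detectable particles, rational quantum numbers, hidden particles on either side of a reaction, and reactions of unbounded size. The theory must give the closest fit to the data at every stage.

A deterministic method with fixed laws and at most $n+s$ hidden particles can manage with $r$ new ones per anomaly if and only if $(s+1)(r-1)\ge n-1$. With only $n$ hidden particles, it can be forced to replace all of them, again and again. There are two escapes. A randomized method with fixed laws and at most $n$ hidden particles needs fewer than three new ones per anomaly in expectation, on any evidence fixed in advance. A deterministic method can maintain a smallest theory by exchanging one law and one hidden particle per anomaly, with at most $2n$ exceptions. I also determine exactly how many laws a method, randomized or not, must adopt in the worst case to stay within $s$ hidden particles of the minimum.

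## 1 Parsimony and Conservatism

Scientists prefer small theories, and they prefer to keep what they have already accepted. A recalcitrant observation sets these preferences against each other. Patching the old theory makes it larger, while the smallest theory of the enlarged evidence may have little in common with it.

Schulte's ([2001]) analysis of inference in particle physics provides a setting in which this conflict can be measured. His theorist observes reactions among $n$ detectable particles and explains them by additive conservation laws. The aims of fast and steady convergence direct her to the *closest fit*, the theory that allows as few unobserved reactions as possible. Sometimes the closest fit requires hidden particles.

Two procedures for attaining it are known. The first, from the proof of Schulte's Proposition 3, keeps every law and adds a hidden particle for each anomaly. It retracts nothing, but its stock of hidden particles has no bound in terms of $n$. The second (Schulte [2009]) computes a theory from the Smith normal form of the total data. It is economical, but nothing ties one of its theories to the next. Schulte ([2001], Sec. 9) notes the tension between parsimony and conservatism without quantifying it. My question is: *how much of a conservation theory has to be replaced, at each anomaly, to keep it small?*

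The answer depends sharply on what the theorist is permitted to do. If she is deterministic, keeps her laws fixed and holds at most $n+s$ hidden particles, then in the worst case she needs exactly
$$\left\lceil \frac{n+s}{s+1}\right\rceil$$
new hidden particles per anomaly (Section 3). If she may toss coins, and the evidence does not depend on the tosses, fewer than three suffice in expectation, even for $s=0$ (Section 4). If she may instead exchange one law per anomaly, one new hidden particle suffices, apart from at most $2n$ occasions on which the size of the smallest theory changes (Section 5). Some wholesale revision of laws is unavoidable for a theorist who stays close to the minimum number of hidden particles, and Section 6 says exactly how much. The lower bounds use very large reactions, a limitation discussed in Section 7.

Mathematically, the problem is to maintain a small presentation of an abelian group while relations are added to it. Helmbold, Sloan and Warmuth ([1992]) and Hemkemeier and Vallentin ([2006]) bound the *number* of updates that a growing integer lattice can undergo. Klein and Reuter ([2024]) compute lattice bases by successive exchanges, with running time as the cost. The number of elements changed in an update is a familiar cost for bases of matroids (Gupta, Talwar and Wieder [2014]), where an exchange axiom is available. Lattices have no such axiom, and I know of no earlier bounds on this cost for them. The proofs adapt several classical devices, which I credit where they occur.

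## 2 Conservation Theories and Their Revision

Fix $n\ge1$ detectable particles. A reaction is represented by the vector in $\mathbb Z^n$ that records, for each particle, the number consumed minus the number produced. Every vector without positive entries represents a collision in which two copies of the first particle meet, survive, and emit further particles. My lower bounds use only collisions of this kind. A **lattice** is a finitely generated subgroup of a rational vector space.

A **conservation theory** is a finite table $[A\mid H]$ of rational numbers. Its rows are the **laws**. The matrix $A$ has a column for each detectable particle, and $H$ has a column for each **hidden particle**. The **content** of the theory is the lattice
$$\{x\in\mathbb Z^n : Ax+Hy=0\text{ for some integer vector }y\}.$$
As in the proof of Schulte's Proposition 3, the entries of $y$ may have either sign, and contents are compared as sets of integer vectors. I exclude irrational quantum numbers because they would let one row do the work of many.

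A **method** assigns to each finite sequence of reactions, including the empty one, a theory whose content is the integral span $L$ of those reactions. Thus the closest fit is part of the definition, and all methods make the same predictions. An **anomaly** is a reaction outside the current $L$. A stream of reactions contains only finitely many anomalies, since ascending chains of subgroups of $\mathbb Z^n$ terminate. Their number has no a priori bound, as the chain $2^t\mathbb Z\subset 2^{t-1}\mathbb Z\subset\dots\subset\mathbb Z$ shows.

In passing from one theory to the next, a method **abandons** some laws and hidden particles, **retains** the rest, and **adopts** new ones. The only constraint is that *the entry in a retained row and a retained column does not change*. Detectable particles are always retained, and anything abandoned and later restored counts as new. A method has **fixed laws** if it never adopts or abandons a law after its initial theory.

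For a finitely generated abelian group $G$, let $g(G)$ be the least size of a generating set. Put $\ell(L)=g(\mathbb Z^n/L)$, and let $h(L)$ be the least number of generators of the torsion subgroup of $\mathbb Z^n/L$. Then
$$\ell(L)=h(L)+n-\operatorname{rank}L .$$

**Proposition 1** *A theory with content $L$ has at least $\ell(L)$ laws and at least $h(L)$ hidden particles. Some theory attains both bounds.*

I call such a theory **smallest**. The proposition is a routine consequence of the Smith normal form, whose bearing on hidden particles was discovered by Schulte ([2009]). In particular, $n$ hidden particles always suffice. All proofs are in Section 9.

## 3 Revision With Fixed Laws

Consider two particles $K$ and $\mu$. Suppose that one collision has emitted twelve $K$ particles and another has emitted twelve $\mu$ particles, so that $L=12\mathbb Z^2$. The laws $q_1,q_2$ and the hidden particles $\nu_1,\nu_2$ in Table 1 form a smallest theory.

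| | $K$ | $\mu$ | $\nu_1$ | $\nu_2$ | $\nu_3$ |
|---|---|---|---|---|---|
| $q_1$ | 1 | 0 | 12 | 0 | |
| $q_2$ | 0 | 1 | 0 | 12 | 4 |
| $q_3$ | 2 | −1 | | 0 | −4 |

Table 1: Two Successive Theories

Now a collision emits six $K$ and four $\mu$ particles. The new lattice is generated by $(6,0)$ and $(0,4)$. Neither $(12,0)$ nor $(0,12)$ belongs to any basis of it, since the first has become divisible by 2 and the second by 3. A theorist who keeps her laws, and admits only two hidden particles, must replace both.

An inductive demon can do the same to $n$ hidden particles at once by using a different prime for each. The theorist may protect herself with $s$ spare particles. The first main result says exactly how much protection they give.

**Theorem 2** *Let $s\ge0$ and $r\ge1$.*

1. *There is a deterministic method with fixed laws that never holds more than $n+s$ hidden particles, and never adopts more than $r$ in one revision, if and only if $(s+1)(r-1)\ge n-1$.*
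2. *For every deterministic method with fixed laws that never holds more than $n+s$ hidden particles, and every $w$, there is an evidence sequence with $w$ consecutive blocks of $s+1$ anomalies, in each of which the method adopts at least $n+s$ hidden particles.*

For $n\ge2$, no fixed number of spares permits a rate of one new particle per anomaly. A rate of two requires room for exactly $2n-2$ hidden particles. The evidence in Part 2 has $h(L)=n$ throughout the blocks, so the spares really are a surplus over what the data require.

Part 2 shows that a very simple policy is optimal on average: patch the theory $s$ times, then start afresh. Part 1 shows that the cost of starting afresh can be spread evenly over the anomalies, with no extra room.

## 4 Revision With Fixed Laws and a Coin

The demon of Theorem 2 tailors each anomaly to the theorist's hidden particles. He can do so in advance, because a deterministic method is predictable. A **randomized** method may consult a coin, though its theory must give the closest fit however the coin falls. I evaluate it on evidence fixed independently of the tosses, the 'oblivious' standard of Ben-David *et al.* ([1994]).

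**Theorem 3** *There is a randomized method with fixed laws and at most $n$ hidden particles such that, for every fixed evidence sequence and every anomaly in it, the number $R$ of hidden particles adopted satisfies*
$$\mathbb E R<3,\qquad \Pr(R>r)\le 3\cdot2^{-r}\quad(r\ge2).$$
*For $n\ge2$, no method with fixed laws and at most $n$ hidden particles can guarantee $\mathbb ER\le c$ for a constant $c<2$.*

The method adds to each new particle a random combination of the older ones. When an anomaly arrives, it abandons its oldest particles until the rest extend to a basis. The difficulty is that one stock of randomness has to serve for arbitrarily many revisions. Abandoning particles in order of age ensures that each revision uses up only the randomness attached to the particles that leave.

Kelly and Mayo-Wilson ([2010]) found that deterministic Ockham methods remain efficient with respect to retractions when randomized rivals are admitted. In the present model the coin cannot affect predictions at all. It does affect how much of the theory behind the predictions survives, and there it reduces the cost from $n$ to a constant.

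## 5 Revision One Law at a Time

Return to Table 1. The laws $q_2,q_3$ and the hidden particles $\nu_2,\nu_3$ form a smallest theory of the enlarged evidence. By giving up the law $q_1$, the theorist has saved the particle $\nu_2$. This way out is available in general, and it can be kept available.

**Theorem 4** *There is a deterministic method that always holds a smallest theory, and that replaces just one law and one hidden particle at every anomaly that leaves $\ell(L)$ and $h(L)$ unchanged. On any evidence, at most $2n$ anomalies change either number.*

One law per anomaly is the critical rate. The next result applies to methods that revise their laws in any way they like.

**Proposition 5** *Let a deterministic method never hold more than $n+s$ hidden particles. For all $T\ge1$ and $w$, there is an evidence sequence with $w$ consecutive blocks of $T$ anomalies, in each of which the method either adopts at least $T-s$ laws or abandons more than $n-T$ hidden particles.*

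Suppose that such a method adopts at most $\theta t+C$ laws on any evidence with $t$ anomalies, where $\theta<1$. Take $T\ge 2s/(1-\theta)$. As $w$ grows, the first alternative can hold in at most a fraction $2\theta/(1+\theta)+o(1)$ of the blocks. So for fixed $s$ and $\theta$, the worst-case long-run number of hidden particles replaced per anomaly grows linearly with $n$. At one law per anomaly, Theorem 4 brings it down to one.

## 6 Laws and Occam's Razor

The exceptional anomalies of Theorem 4 remain to be considered. A theorist who wants to hold close to $h(L)$ hidden particles cannot keep her laws fixed. Define
$$N(n,s)=\sum_{j\ge0}\max\{0,\;n-j(s+1)\}.$$
In counting the laws that a method adopts, I now include those of its initial theory.

**Theorem 6** *Consider methods that never hold more than $h(L)+s$ hidden particles.*

1. *For every such method, randomized or not, and every $\varepsilon>0$, there is a fixed sequence of $n$ reactions on which it adopts at least $N(n,s)$ laws with probability at least $1-\varepsilon$.*
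2. *There is such a randomized method that never adopts more than $N(n,s)$ laws in total. On every fixed sequence with $t$ anomalies, it adopts at most $3t+N(n,s)$ hidden particles in expectation.*

The case $s=0$ is Occam's Razor in its strictest form. A theorist with a coin can obey it while adopting at most $n(n+1)/2$ laws in her whole career and, in the long run, at most three hidden particles per anomaly in expectation. A deterministic theorist can be forced, at each of arbitrarily many anomalies, either to adopt a law or to abandon all $n$ of her hidden particles (Proposition 5 with $T=1$).

## 7 The Size of Reactions

The demon's collisions have multiplicities far beyond those seen in laboratories. They are legitimate in the model, and some such growth is necessary if the conflict is to persist.

**Proposition 7** *There is a deterministic method with fixed laws and at most $n$ hidden particles that adopts at most $n+n\log_2B$ hidden particles in total, on any evidence whose vectors have Euclidean length at most $B$, where $B\ge1$.*

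Thus the lower bounds say what can be guaranteed to a theorist who has no prior bound on the size of reactions. They are not claims about the history of particle physics. The upper bounds hold for all evidence, but I have not tried to control the size of the quantum numbers that the methods assign.

## 8 Conclusion

Methods that attain the closest fit agree in all their predictions, so the aims of reliable, fast and steady convergence cannot choose among them. They differ greatly in what they retract. For a deterministic theorist with fixed laws, surplus and turnover are bound by the exact inequality $(s+1)(r-1)\ge n-1$. This conflict depends on both of her commitments. It almost disappears if she tosses a coin, and it almost disappears if she parts with one law per anomaly. A second conflict, between Occam's Razor and the retention of laws, survives randomization, but its total cost is bounded however long inquiry lasts.

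I have not determined the best constant in Theorem 3, which lies between 2 and 3 for $n\ge2$. Nor have I treated hidden particles that can be emitted but never absorbed, for which contents need not be lattices.

## 9 Proofs

I write $\langle\cdots\rangle$ for integral span and $e_1,\dots,e_n$ for the unit vectors. The letter $p$ denotes a prime. For a finitely generated abelian group, $g(G)=\max_p\dim_{\mathbb F_p}G/pG$, and subgroups and quotients need no more generators than $G$.

All the methods below use one construction. Let $\pi:\mathbb Z^n\to\mathbb Z^d$ be a surjective homomorphism with $\ker\pi\subseteq L$. Let $a_1,\dots,a_d$ be a basis of the linear functionals on $\mathbb Q^d$, and let $b_1,\dots,b_k$ generate $\pi L$. Let law $i$ assign $a_i(\pi e_j)$ to detectable particle $j$, and $a_i(b_j)$ to hidden particle $j$. The content of this theory is $\pi^{-1}(\pi L)=L$. Note that
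$$\operatorname{rank}\pi L=\operatorname{rank}L-(n-d)=h(L)+d-\ell(L).\tag{1}$$
For the methods with fixed laws, $\pi$ is the identity and the $a_i$ are the coordinates. The hidden particles are then simply generators of $L$.

**Proof of Proposition 1.** Let a theory with content $L$ have $d$ laws and $k$ hidden particles, and let $\Lambda$ be the integral span of the columns of $H$. Then $\mathbb Z^n/L\cong(A\mathbb Z^n+\Lambda)/\Lambda$, a quotient of a lattice of rank at most $d$. Its torsion subgroup is a quotient of $(A\mathbb Z^n+\Lambda)\cap\mathbb Q\Lambda$, which has rank at most $k$. This gives both bounds.

By the Smith normal form, some basis of $\mathbb Z^n$ has $n-\ell(L)$ of its members in $L$. Factoring them out gives a map $\pi$ with $d=\ell(L)$. By (1), a basis of $\pi L$ has $h(L)$ members. $\square$

The first of three lemmas describes the demon's move.

**Lemma 8** *Let $P$ be a product of distinct primes, let $L\subseteq P\mathbb Z^n$ have rank $n$, and choose $x_p\in L$ for each $p\mid P$. There is a collision $v$ such that $L'=L+\mathbb Zv$ satisfies $PL'\subseteq L$, and $x_p\in pL'$ for every $p\mid P$.*

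**Proof.** Put $v=\sum_p x_p/p\in\mathbb Z^n$. Then $Pv\in L$. Modulo $L$ we have $(P/p)v\equiv(P/p)(x_p/p)$, and $P/p$ is invertible modulo $p$. Hence $x_p/p\in L'$. Since $L$ has rank $n$, adding a suitable member of $L$ makes all entries of $v$ negative without changing $L'$. $\square$

For $w$ blocks of $T$ anomalies, the demon will use the following **standard strategy**. He assigns a different prime to each of finitely many *guesses* about the method's behaviour, and keeps one more prime in reserve. Let $P$ be the product of all these primes. He first shows the collisions $-P^{wT+1}e_i$ for $i=1,\dots,n$, and then applies Lemma 8 a total of $wT$ times. For the reserve prime he always chooses $x_p\notin pL$, so every move is an anomaly.

After the first $n$ collisions, all lattices have rank $n$ and lie in $P\mathbb Z^n$, so $h(L)=n$. The matrix $A$ of any theory with such a content is injective, for otherwise the content would include a vector with coprime entries.

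The second lemma is a version, for chains of quotients, of the 'basic element' arguments of commutative algebra (Forster [1964]; Eisenbud and Evans [1973]).

**Lemma 9** *Let $F_1\subseteq\dots\subseteq F_m$ be subgroups of a lattice $L\ne0$. There is a $c\in L$ such that, for all $j$,*
$$g(L/(F_j+\mathbb Zc))\le\max\{0,\;g(L/F_j)-1\}.$$

**Proof.** Put $F_0=0$. It suffices to find $c$ with $c\notin F_j+pL$ whenever $F_j+pL\neq L$. Let $i$ be the last index for which $L/F_i$ is infinite, and let $\lambda:L\to\mathbb Z$ be a surjection vanishing on $F_i$. Any $c$ with $\lambda(c)=1$ meets the requirement for all $j\le i$ and all $p$.

For $j>i$, the requirement concerns only the finitely many primes dividing the order of $L/F_{i+1}$. If there are none, we are done. For each such $p$, let $j(p)$ be the last index with $F_{j(p)}+pL\ne L$. The vectors with $\lambda=1$ generate $L$, so one of them, $c_p$, lies outside $F_{j(p)}+pL$. By the Chinese remainder theorem there are integers $\alpha_p$ with sum 1 such that $\alpha_p$ is 1 modulo $p$ and 0 modulo the other primes concerned. Then $c=\sum\alpha_pc_p$ has $\lambda(c)=1$ and $c\equiv c_p$ modulo $pL$, as required. $\square$

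**Lemma 10** *Let $b_1,\dots,b_k$ be a basis of $L$, and let $v$ have finite order $D>1$ modulo $L$, with $Dv=\sum c_ib_i$. Then $\gcd(D,c_1,\dots,c_k)=1$. If $I$ is a set of indices such that $D$ and the $c_i$ with $i\in I$ have greatest common divisor 1, then the $b_j$ with $j\notin I$ extend to a basis of $L+\mathbb Zv$ by $|I|$ further vectors.*

**Proof.** A common factor would contradict the minimality of $D$. The quotient of $L+\mathbb Zv$ by $\langle b_j:j\notin I\rangle$ has generators $v$ and $b_i$ for $i\in I$, with the single relation $Dv=\sum_{i\in I}c_ib_i$. The coefficients are coprime, so the quotient is free of rank $|I|$. $\square$

**Proof of Theorem 2.** Put $m=n+s$. The inequality in Part 1 is equivalent to $r(s+1)\ge m$, so its necessity follows from Part 2.

*Sufficiency.* We may take $r=\lceil m/(s+1)\rceil\le n$. For $1\le j\le m$ put
$$f(j)=\max\{0,\;n-1-j+\lceil j/r\rceil\}.$$
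The method keeps a list $b_1,\dots,b_m$ of vectors of $L$, newest first, such that $F_j=\langle b_1,\dots,b_j\rangle$ satisfies
$$g(L/F_j)\le f(j)\qquad(1\le j\le m).\tag{2}$$
Since $\lceil m/r\rceil\le s+1$, we have $f(m)=0$, so the list generates $L$. Initially all its members are zero, and zero vectors need not be posited as particles.

Let an anomaly enlarge $L$ to $L'$, and put $F_0=0$. Then $g(L'/F_0)\le n$, and $g(L'/F_j)\le f(j)+1$ for $j\ge1$. Applying Lemma 9 repeatedly gives $c_1,\dots,c_r\in L'$ with
$$g\big(L'/(F_j+\langle c_1,\dots,c_i\rangle)\big)\le\max\{0,\;g(L'/F_j)-i\}$$
for all $i\le r$ and all $j$. The new list is $c_1,\dots,c_r,b_1,\dots,b_{m-r}$.

For its first $i\le r$ members, the bound is at most $n-i=f(i)$. For its first $r+j$ members, the bound is at most $\max\{0,f(j)+1-r\}$. This is 0 if $f(j)=0$, and equals $f(r+j)$ otherwise. So (2) is preserved.

*Part 2.* The demon follows the standard strategy with $T=s+1$. The laws are fixed, and $A$ is injective. For a set $J$ of hidden particles, let $\Lambda(J)$ be the integral span of their columns, and put
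$$X(J)=\{x\in\mathbb Z^n:Ax\in\Lambda(J)\}.$$
If $J\subseteq J'$, then $X(J')/X(J)$ embeds in $\Lambda(J')/\Lambda(J)$. Hence
$$g\big(X(J')/X(J)\big)\le|J'\setminus J|,\qquad X(\emptyset)=0.\tag{3}$$

Within a block, let $L_0,\dots,L_T$ be the successive lattices and $S_0,\dots,S_T$ the successive sets of hidden particles. Number the members of each $S_t$ from $\{1,\dots,m\}$ as soon as the method announces them. A guess is a sequence $(I_0,\dots,I_{T-1})$ of subsets of $\{1,\dots,m\}$. At stage $t$, for the prime $p$ of this guess, the demon considers the set $J$ of particles in $S_t$ with numbers in $I_t$. He chooses $x_p\in X(J)\setminus pL_t$ if possible, and $x_p=0$ otherwise.

When the block is over, let $J_t$ be the set of particles in $S_t$ that were retained through stage $T$. Then $J_0\subseteq\dots\subseteq J_T=S_T$. All $r_t=|J_t\setminus J_{t-1}|$ particles in $J_t\setminus J_{t-1}$ were adopted at the $t$-th anomaly. One guess describes $J_0,\dots,J_{T-1}$ correctly; let $p$ be its prime.

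Let $\rho_t$ be the dimension of the image of $X(J_t)$ in $L_t/pL_t$. Then $\rho_0\le|J_0|$ and $\rho_T=n$. If $\rho_t>0$, the natural map $L_t/pL_t\to L_{t+1}/pL_{t+1}$ kills a nonzero member of that image, namely the class of $x_p$. With (3) this gives
$$\rho_{t+1}\le\max\{0,\rho_t-1\}+r_{t+1}.$$
If $\rho_0,\dots,\rho_{T-1}$ were all positive, summing would give $n\le|S_T|-T\le n-1$. So there is a last $\tau<T$ with $\rho_\tau=0$. Summing from there gives
$$r_{\tau+1}+\dots+r_T\ge n+(T-\tau-1).$$
Each of the first $\tau$ anomalies also forces an adoption, since with fixed laws the content cannot grow otherwise. The total is at least $n+T-1=n+s$. $\square$

**Proof of Theorem 3.** Mixing by a random triangular matrix is a standard device in computing normal forms (Kaltofen, Krishnamoorthy and Saunders [1990]), and the final estimate is of the kind used for random generators of abelian groups (Pomerance [2001]). The point here is to sustain the randomness through successive revisions.

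*The method.* It keeps an ordered basis $b_1,\dots,b_k$ of $L$, oldest first. Let $v$ be an anomaly and $L'=L+\mathbb Zv$. If the rank increases, all the $b_i$ are retained, and one further vector is needed. Otherwise write $Dv=\sum c_ib_i$ as in Lemma 10, let $R$ be least with $\gcd(D,c_1,\dots,c_R)=1$, and abandon $b_1,\dots,b_R$. By that lemma, $R$ further vectors are needed.

In either case, choose the completing vectors by a fixed rule that depends only on $L'$ and the *span* of the retained vectors. Append them to the list one by one. Before appending a vector, add to it an integer combination of all the vectors then in the list. The coefficients are drawn independently and uniformly from $\{0,\dots,M-1\}$, where $M$ is the order of the torsion subgroup of $\mathbb Z^n/L'$. The result is a basis of $L'$.

*The invariant.* Fix the evidence. For the current list, let $z_{ij}$, with $i<j$, be the coefficient of $b_i$ drawn when $b_j$ was adopted. Let $M_j$ be the value of $M$ at that time. Let the **record** consist of the sizes of all past revisions, together with all drawn coefficients of vectors that have since been abandoned. I claim that the record determines the $M_j$ and vectors $u_1,\dots,u_k$ with
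$$b_j=u_j+\sum_{i<j}z_{ij}b_i,\tag{4}$$
and that, conditional on the record, the $z_{ij}$ are independent and uniform on their ranges.

This holds for the empty list. Suppose it holds before an anomaly that does not raise the rank. By (4) the $u_j$ form a basis of $L$, so $Dv=\sum\gamma_ju_j$, where the $\gamma_j$ are determined by the record. Substituting (4) gives
$$c_i=\gamma_i-\sum_{j>i}z_{ij}\gamma_j.\tag{5}$$
Thus $c_i$ depends only on row $i$ of the array $(z_{ij})$, and the event $R=r$ depends only on rows $1,\dots,r$. These are exactly the rows that enter the record when $R=r$. So the other rows remain independent and uniform.

The enlarged record determines $b_1,\dots,b_R$, and hence the vectors
$$u_j'=u_j+\sum_{i\le R}z_{ij}b_i\qquad(j>R).$$
With these, (4) holds for the retained vectors. In particular their span is $\langle u'_{R+1},\dots,u'_k\rangle$. So the record determines the completing vectors, which serve as the new $u_j$, and their coefficients are fresh. If the rank increases, the same argument applies with nothing abandoned. This proves the claim.

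*The estimate.* An anomaly that raises the rank costs one adoption. For any other, condition on the record and let $p\mid D$. By Lemma 10, some $\gamma_j$ is not divisible by $p$. Let $j$ be the last such index.

Then $p\mid M_j$. To see this, let $L^*$ be the lattice at the time when $b_j$ was adopted. The vectors $b_1,\dots,b_j$ were part of its basis, so $u_1,\dots,u_j$ are also part of a basis of $L^*$. Hence $x=\sum_{i\le j}\gamma_iu_i$ lies in $L^*\setminus pL^*$. But $x\equiv Dv\equiv0$ modulo $p\mathbb Z^n$. So $x/p$ has order $p$ in $\mathbb Z^n/L^*$.

By (5), $c_j\equiv\gamma_j\not\equiv0$ modulo $p$. For $i<j$, the term $z_{ij}\gamma_j$ makes $c_i$ uniform modulo $p$, independently for different $i$. So $p$ divides all of $c_1,\dots,c_r$ with probability at most $p^{-r}$. For $r\ge2$ it follows that
$$\Pr(R>r)\le\sum_pp^{-r}\le2^{-r}+\int_2^\infty x^{-r}\,dx\le3\cdot2^{-r},$$
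and therefore
$$\mathbb ER\le2+\sum_p\frac1{p(p-1)}<3 .$$

*The lower bound.* Let $n\ge2$ and let $P$ be a product of distinct primes. Present generators of $L=P\mathbb Z^n$, and apply Lemma 8 with the $x_p$ independent and uniform among the nonzero classes of $L/pL$. Fix the method's coin tosses. At least one adoption is necessary.

Suppose there is only one, and let $J$ be the retained set, so that $|J|\le n-1$. By (3), $X(J)$ has at most $n-1$ generators and $L'/X(J)$ is cyclic. So for every $p\mid P$, the image of $X(J)$ in $L/pL$ must be a hyperplane that does not contain $x_p$. For a given $J$ this has probability at most $\prod_{p\mid P}(1-1/(p+1))$. There are at most $2^n$ sets $J$, and the product can be made arbitrarily small. Averaging over the tosses gives a fixed evidence sequence with $\mathbb ER\ge2-\varepsilon$, for any prescribed $\varepsilon>0$. $\square$

**Proof of Theorem 4.** The rank of $L$ never falls and $\ell(L)$ never rises, so each changes at most $n$ times. Together they determine $h(L)$. Hence there are at most $2n$ exceptional anomalies.

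Initially, and at each exceptional anomaly, choose $\pi$ with $d=\ell(L)$, and a basis $b_1,\dots,b_k$ of $K=\pi L$. Extend it to a basis of $\mathbb Q^d$ and take the dual basis as the laws. Until the next exceptional anomaly, $\pi$ and the space $\mathbb QK$ stay the same. The method maintains the following conditions:

(a) $a_1,\dots,a_d$ is a basis of the functionals, and $b_1,\dots,b_k$ is a basis of $K$;

(b) $a_{k+1},\dots,a_d$ vanish on $K$;

(c) $a_i(b_j)=0$ whenever $j<i\le k$.

By (1) and (a), the theory is smallest. By (a)–(c), the common kernel of $a_2,\dots,a_d$ is the line $\mathbb Qb_1$. So if $a_1$ is abandoned, the vectors $b_j$ can be moved along this line without altering any retained quantum number.

Let an anomaly that is not exceptional enlarge $K$ to $K'=K+\mathbb Zv$, and write $K'\cap\mathbb Qb_1=\mathbb Zu$. The group $K'/\mathbb Zu$ is free of rank $k-1$, and is generated by the images of the $k$ vectors $v,b_2,\dots,b_k$. These images therefore satisfy a relation with coprime integer coefficients. That is,
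$$c_1v+\sum_{j\ge2}c_jb_j=\beta u,\qquad\gcd(c_1,\dots,c_k)=1,$$
for some integer $\beta$.

I now lift generators of the quotient to generators of $K'$, in the spirit of Gaschütz ([1955]). Choose integers $t_j$ with $\sum_{j\ge1}c_jt_j=1-\beta$, and put
$$v'=v+t_1u,\qquad b_j'=b_j+t_ju\quad(j\ge2).$$
Then $c_1v'+\sum_{j\ge2}c_jb_j'=u$. So the $k$ vectors $b_2',\dots,b_k',v'$ generate $K'$ and form a basis of it.

The vectors $b_1,b_2',\dots,b_k'$ are linearly independent. Choose a functional $a'$ with $a'(b_1)=1$ and $a'(b_j')=0$ for all $j\ge2$. The new lists are
$$a_2,\dots,a_k,\,a',\,a_{k+1},\dots,a_d\qquad\text{and}\qquad b_2',\dots,b_k',\,v'.$$
The functionals form a basis, because $a'$ does not vanish on the common kernel of the others. For $i,j\ge2$ we have $a_i(b_j')=a_i(b_j)$. This shows that hidden particles $2,\dots,k$ are legitimately retained. Together with the choice of $a'$, it also gives (c), and (b) is unchanged. $\square$

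**Proof of Proposition 5.** We may assume $T\le n$. The demon follows the standard strategy, with one guess for each subset of $\{1,\dots,n+s\}$. At the start of a block, let the theory be $[A\mid H]$, with content $L_0$ and a numbered set $S_0$ of hidden particles. Put
$$Y=\{y\in\mathbb Z^{S_0}:Hy\in A\mathbb Z^n\}.$$
For $y\in Y$, let $x(y)$ be the unique solution of $Ax+Hy=0$. This maps $Y$ onto $L_0$, so $\operatorname{rank}Y\ge n$. If $p\mid P$, $y\in\mathbb Z^{S_0}$ and $py\in Y$, then $x(py)\in L_0\subseteq p\mathbb Z^n$, and so $y\in Y$.

Consider a guess that names a set $J\subseteq S_0$ with $|S_0\setminus J|\le n-T$, and let $p$ be its prime. The group $Y_J=Y\cap\mathbb Z^J$ has rank at least $T$. By the preceding observation, $Y_J/pY_J$ embeds in $\mathbb F_p^J$. Choose $y_1,\dots,y_T\in Y_J$ that are independent modulo $p$. At the $t$-th anomaly of the block, the demon takes $x_p=x(y_t)$. For all other guesses he takes $x_p=0$.

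Suppose that the method abandons at most $n-T$ hidden particles in the block. Let $J$ be the set retained throughout, with its prime $p$ and vectors $y_t$. Let $Q$ be the set of laws retained throughout, and $A_Q$ the corresponding rows of $A$. Let $\kappa$ be the number of other laws in the final theory. The final matrix for the detectable particles is injective, so $\operatorname{rank}A_Q\ge n-\kappa$.

Let $\Lambda$ be generated by the columns of the final set $S_T$ of hidden particles, restricted to the rows in $Q$. Then $A_QL_T\subseteq\Lambda$, so $\operatorname{rank}\Lambda\ge n-\kappa$. The natural surjection $\mathbb F_p^{S_T}\to\Lambda/p\Lambda$ therefore has a kernel of dimension at most $s+\kappa$.

The entries in the rows $Q$ and the columns $J$ have not changed. So the combination of columns given by $y_t$ is still $-A_Qx(y_t)$. This lies in $p\Lambda$, because $x(y_t)\in pL_T$. Thus the kernel contains $T$ independent vectors, and $\kappa\ge T-s$. $\square$

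**Proof of Theorem 6.** Write $N=N(n,s)$.

*Part 1.* For $t=1,\dots,n$ present the collision
$$v_t=-\Big(e_t+\sum_{j>t}z_{tj}e_j\Big),$$
with the $z_{tj}$ independent and uniform on $\{1,\dots,B\}$. Let $L_t=\langle v_1,\dots,v_t\rangle$. Since $v_1,\dots,v_t,e_{t+1},\dots,e_n$ is a basis of $\mathbb Z^n$, we have $h(L_t)=0$. So the method never holds more than $s$ hidden particles.

Regard the rows of $A$ as functionals on $\mathbb Q^n$, and let $L_t^\perp$ be the space of functionals vanishing on $L_t$. A nonzero $a\in L_{t-1}^\perp$ is nonzero on some $e_j$ with $j\ge t$. Hence $a(v_t)=0$ with probability at most $1/B$.

Fix the method's coin tosses. Consider the blocks from stage $t=(j-1)(s+1)$ to stage $t'=j(s+1)$, where $j\ge1$ and $t'<n$. For a set $Q$ of laws held at stage $t$, let $W_Q$ be the span of their functionals. Call $Q$ *good* if, for each $i$ with $t<i\le t'$, the space $W_Q\cap L_i^\perp$ is zero or is strictly smaller than $W_Q\cap L_{i-1}^\perp$. Given $v_1,\dots,v_t$, a set $Q$ fails to be good with probability at most $(s+1)/B$. So, except with probability at most $n2^N/B$, either some theory has at least $N$ laws, or every $Q$ is good in every block. In the first case we are done.

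In the second case, let $Q$ be the set of laws retained throughout a block. The matrix $A_Q$ maps $L_{t'}$ into the span of at most $s$ columns. So $W_Q\cap L_{t'}^\perp$ has codimension at most $s$ in $W_Q$. Since $Q$ is good and the block has $s+1$ steps, this intersection is zero.

At stage $t'$, every integer vector in the kernel of $A$ belongs to the content. Hence the row space of $A$ contains $L_{t'}^\perp$, and so it contains the direct sum $W_Q\oplus L_{t'}^\perp$. At least $\dim L_{t'}^\perp=n-t'$ laws were therefore adopted in the block. The initial theory has at least $n$ laws, by Proposition 1. The total is at least $N$. Choose $B\ge n2^N/\varepsilon$ and average over the tosses to obtain one fixed sequence.

*Part 2.* The method works in phases. At the start of a phase it chooses $\pi$ with $d=\ell(L)$, and adopts the $d$ coordinates as its laws. It keeps these laws for the whole phase, and maintains a basis of $\pi L\subseteq\mathbb Z^d$ by the method of Theorem 3. The first basis of the phase is obtained by completing the empty list, with the same random mixing, so the invariant (4) holds from the start.

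By (1), the method holds $h(L)+d-\ell(L)$ hidden particles. An anomaly lowers $\ell(L)$ by at most one. At the anomaly that makes $d-\ell(L)=s+1$, the method begins a new phase instead of continuing. So its surplus never exceeds $s$.

Phase $j$, counting from zero, has $n-j(s+1)$ laws and starts with at most that many hidden particles. The starts of phases thus account for at most $N$ laws and at most $N$ hidden particles. The phase boundaries depend only on the evidence, so Theorem 3 applies to every other anomaly. $\square$

**Proof of Proposition 7.** Maintain a basis of $L$. An anomaly that raises the rank costs one adoption. For any other, use the notation of Lemma 10, and for each $p\mid D$ put into $I$ one index $i$ with $p\nmid c_i$. This costs at most $\log_2D$ adoptions.

The remainder is the volume argument of Helmbold, Sloan and Warmuth ([1992]). The covolume of $L$ in its real span starts at 1 and is never less than 1. Each of the at most $n$ anomalies that raise the rank multiplies it by at most $B$. Each other anomaly divides it by $D$. Hence $\sum\log_2D\le n\log_2B$. $\square$
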